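# Tight Bounds for the Greedy Ordering of Frequent Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern ordering should summarize the data well at every prefix length. We study orderings of the collection of all frequent sets, where each frequency is estimated by the largest known superset frequency and the loss is the mean absolute error. We show that, in the worst case over data sets and thresholds, the greedy ordering needs a prefix of length $\Theta(k\log^2 k)$ to match the loss of the best $k$ sets. The upper bound does not depend on the size of the data. At length $k$ the greedy loss is at most $2^{k+1}$ times the optimum. We prove that no ordering method can guarantee a factor $2^{o(k)}$, even with prefixes of length $ck$ for a constant $c<4$. The constant $4$ is the best possible.

## 1 Introduction

A collection of frequent sets is usually too large to be read in full. Mielikäinen and Mannila [1] proposed to sort it so that a reader who stops early can still estimate the remaining frequencies. Their algorithm ORDER-PATTERNS repeatedly appends the pattern that reduces the loss most. They proved that its first $k$ patterns achieve a fraction $1-1/e$ of the best possible *decrease* in loss.

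This guarantee says little about accurate summaries, for which the *remaining* loss matters. The experiments in [1] accordingly report how long a prefix must be to reach a given error. In this paper we ask how much longer that prefix can be than the smallest collection with the same error, and whether another ordering could do better.

We work in the setting of those experiments: all frequent sets, estimation by maximums of superset frequencies, and mean absolute error. Let $\mathrm{opt}_k$ be the smallest loss of $k$ sets. We prove the following.

- The greedy prefix of length $\lceil 8k\ln^2(4k)\rceil$ always has loss at most $\mathrm{opt}_k$. The greedy prefix of length $k$ has loss at most $2^{k+1}\mathrm{opt}_k$.
- The order $k\log^2k$ is tight. On some data sets the greedy loss after $\Omega(k\log^2k)$ steps still exceeds $\mathrm{opt}_k$ by a factor superpolynomial in $k$.
- For each $c<4$ there are data sets on which *every* ordering has, for some large $k$, loss at least $2^{\Omega(k)}\mathrm{opt}_k$ at length $ck$.

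The lower bounds use constructed data sets with very many rows and thresholds close to one. They also disprove Lemma 2 of [1], which would bound the remaining loss by $\frac{e}{e-1}\mathrm{opt}_k$.

Definitions and earlier work are in Section 2, and the upper bounds are in Section 3. The lower bounds for the greedy ordering and for arbitrary orderings follow in Sections 4 and 5. We close with open questions in Section 6.

## 2 Background and Related Work

A data set is a finite sequence of subsets, called rows, of a set $R$ of items. The frequency $fr(X)$ of $X\subseteq R$ is the fraction of rows that contain $X$. For a threshold $\sigma>0$, let $\mathcal P=\{X\subseteq R: fr(X)\ge\sigma\}$. A subcollection $\mathcal S\subseteq\mathcal P$ gives the estimates and the loss

$$\psi(X,\mathcal S)=\max\big(\{fr(Y):X\subseteq Y\in\mathcal S\}\cup\{0\}\big),\qquad \ell(\mathcal S)=\sum_{X\in\mathcal P}\big(fr(X)-\psi(X,\mathcal S)\big).$$

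The mean absolute error is $\ell(\mathcal S)/|\mathcal P|$, and we omit the normalization. Put $\mathrm{opt}_k=\min_{|\mathcal S|\le k}\ell(\mathcal S)$.

For an ordering $p_1,p_2,\dots$ of $\mathcal P$, let $\mathcal P_s=\{p_i:i\le s\}$. The ordering is *greedy* if each $p_i$ minimizes $\ell(\mathcal P_{i-1}\cup\{p_i\})$. All our results hold for every way of breaking ties.

The guarantee for the decrease in loss is an instance of the greedy bound for submodular functions [2]. Afrati, Gionis and Mannila [3] obtained it for covering a collection of frequent sets by $k$ of its members. Bienkowski et al. [4] showed that an inefficient ordering improves the ratio from $e/(e-1)$ to $1.373$, and that no deterministic ordering beats $1.25$ for general monotone submodular functions. The related problem of selecting boxes with the largest union is studied in [5,6]. None of these approximation guarantees bounds the remaining loss relative to $\mathrm{opt}_k$.

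Lemma 2 of [1] does state such a bound. Its hypothesis is the per-step inequality that Theorem 3 of [1] verifies for our estimator and loss. Our examples therefore contradict that lemma. They do not affect Lemma 1 or Theorem 3 of [1].

Minimizing $\ell$ is a non-metric $k$-median problem. In metric spaces there are orderings whose prefixes all have a constant cost ratio [7]. The work closest to ours is that of Chrobak, Kenyon, Noga and Young [8]. They showed that prefixes of length $4k$ can always match $\mathrm{opt}_k$, and that $4$ cannot be lowered for general median instances. Section 5 follows their reduction from online bidding. What we add is a realization by frequent sets in which the optimum is missed by an exponential factor.

In polynomial time, the general bounds on the size needed to match $\mathrm{opt}_k$ are $O(k\log|\mathcal P|)$ [8] and $O(k+k\log(|\mathcal P|/k))$ [9]. For arbitrary partial orders of patterns, the greedy algorithm has no bound in terms of $k$ alone. This follows from Johnson's set cover example [10], with its elements replicated and all frequencies equal. Thus the next section depends on the structure of frequent sets.

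## 3 Greedy Prefixes and the Remaining Loss

We first express the loss as an uncovered volume. Let

$$B(Y)=\{(X,\tau):X\subseteq Y,\ 0<\tau\le fr(Y)\},\qquad B(\mathcal S)=\bigcup_{Y\in\mathcal S}B(Y).$$

Let $\mu$ be the product of counting measure and Lebesgue measure. Since $\mathcal P$ is downward closed and $fr$ is antimonotone, $\ell(\mathcal S)=\mu(B(\mathcal P)\setminus B(\mathcal S))$. This section uses no other properties of $\mathcal P$ and $fr$.

Fix a greedy ordering and an optimal collection $\mathcal T$ of size $k$. The region gained in step $i$ is $G_i=B(p_i)\setminus B(\mathcal P_{i-1})$. Define

$$g_i=\mu(G_i),\qquad e_i=\mu(G_i\setminus B(\mathcal T)),\qquad \Phi_i=\sum_{Y\in\mathcal T}\mu\big(B(Y)\setminus B(\mathcal P_i)\big).$$

For a point $z$, let $J(z)=\{Y\in\mathcal T:z\in B(Y)\}$. The greedy rule and the definitions give

$$g_i\ge\frac{\Phi_{i-1}}k,\qquad \Phi_{i-1}-\Phi_i=\int_{G_i}|J(z)|\,d\mu,\qquad \ell(\mathcal P_s)-\ell(\mathcal T)\le\Phi_s-\sum_{i\le s}e_i. \tag{1}$$

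The next lemma implies that a greedy step which gains little outside $B(\mathcal T)$ must cover points shared by many members of $\mathcal T$. Its proof is an elementary injection, in the spirit of the correlation inequalities for monotone families [11].

**Lemma 1.** *If $p_i\notin\mathcal T$, then there is $G_i'\subseteq G_i$ with $\mu(G_i')\ge g_i/2$ such that*

$$\mu\{z\in G_i':J(z)=J\}\le e_i\quad\text{for every }J\subseteq\mathcal T.$$

*Proof.* Let $\theta=\psi(p_i,\mathcal T)$ and $G_i'=\{(X,\tau)\in G_i:\tau>\theta\}$. Note that if $(X,\tau)$ lies outside $B(\mathcal P_{i-1})$, then so does $(X',\tau)$ for every $X'\supseteq X$.

If $\theta=0$, then $G_i'=G_i$. Otherwise some $Y\in\mathcal T$ has $Y\supsetneq p_i$ and $fr(Y)=\theta$. Choose $x\in Y\setminus p_i$. For each $(X,\tau)\in G_i\setminus G_i'$, both $(X,\tau)$ and $(X\cup\{x\},\tau)$ lie in $B(Y)\setminus B(\mathcal P_{i-1})$. All these points are distinct, so the greedy rule gives $2\mu(G_i\setminus G_i')\le g_i$.

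The second claim is immediate for $J=\emptyset$. For $J\neq\emptyset$, put $I=\bigcap_{Y\in J}Y$. On the points of $G_i'$ with $J(z)=J$, consider the map

$$(X,\tau)\mapsto\big(X\cup(p_i\setminus I),\tau\big).$$

These points have $X\subseteq I$, so the map is injective and preserves measure. Its image lies in $G_i$.

Suppose that the image of $(X,\tau)$ lies in $B(Y)$ for some $Y\in\mathcal T$. Then $(X,\tau)\in B(Y)$, so $Y\in J$. Hence $Y$ contains both $I$ and $p_i\setminus I$, and therefore contains $p_i$. But $fr(Y)\ge\tau>\theta$, contrary to the definition of $\theta$. Thus the image lies in $G_i\setminus B(\mathcal T)$. □

**Theorem 1.** *For every collection of all frequent sets, every greedy ordering and every $k\ge1$:*

(a) *$\ell(\mathcal P_s)\le\mathrm{opt}_k$ for all integers $s\ge8k\ln^2(4k)$;*

(b) *$\ell(\mathcal P_k)\le2^{k+1}\mathrm{opt}_k$.*

*Proof.* Since $\ell(\mathcal P)=0$, we may assume that $k$ and $s$ are less than $|\mathcal P|$.

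(a) Put $\Lambda=\ln(4k)$ and suppose that $\ell(\mathcal P_s)>\ell(\mathcal T)$. By (1), $\sum_{i\le s}e_i<\Phi_s$. The numbers $y_i=\ln(\Phi_i/\Phi_s)$, $0\le i\le s$, are nonnegative and nonincreasing. At most $k$ steps have $p_i\in\mathcal T$. We count the others in two groups.

*Steps with $p_i\notin\mathcal T$ and $y:=y_{i-1}\ge2\ln(2k)$.* Let $m=\mu(G_i')$. By Lemma 1 and (1),

$$\Phi_se^{y/2}\le\frac{\Phi_{i-1}}{2k}\le m\le2^k\Phi_s.$$

In particular $1\le y\le2k$. Let $t$ be the average of $|J(z)|$ over $G_i'$, and put $\lambda=y/(4k)\in[1/(4k),1/2]$. Jensen's inequality and Lemma 1 give

$$m\lambda^t\le\int_{G_i'}\lambda^{|J(z)|}d\mu\le\Phi_s(1+\lambda)^k\le\Phi_se^{y/4}.$$

Thus $\lambda^t\le e^{-y/4}$, and so $t\ge y/(4\Lambda)$. By (1), $\Phi_{i-1}-\Phi_i\ge tm\ge t\Phi_{i-1}/(2k)$. Consequently

$$y_i\le y-\frac t{2k}\le y\Big(1-\frac1{8k\Lambda}\Big).$$

Each such step starts with $1\le y\le2k$, so there are at most $1+8k\Lambda\ln(2k)$ of them.

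*Steps with $y_{i-1}<2\ln(2k)$.* These form a final segment of $1,\dots,s$. Let $\Psi_i=\Phi_i+\sum_{i<j\le s}e_j$, so that $\Psi_i\le2\Phi_i$. By (1),

$$\Psi_{i-1}-\Psi_i\ge g_i\ge\frac{\Psi_{i-1}}{2k}.$$

At the start of the segment $\Psi<8k^2\Phi_s$, and at its end $\Psi=\Phi_s$. Its length is therefore at most $2k\ln(8k^2)$.

Adding the three counts and using $\Lambda\ge\ln4$, we get

$$s\le k+1+8k\Lambda(\Lambda-\ln2)+2k(2\Lambda-\ln2)<8k\Lambda^2.$$

(b) Let $E=\sum_{i\le k}e_i$, so that $E\le\ell(\mathcal T)$. Exactly $|\mathcal T\setminus\mathcal P_k|$ of the first $k$ steps have $p_i\notin\mathcal T$, and each of them has $g_i\le2^{k+1}e_i$ by Lemma 1. Only members of $\mathcal T\setminus\mathcal P_k$ contribute to $\Phi_k$, and each contributes at most $\min_{i\le k}g_i$. Hence $\Phi_k\le2^{k+1}E$. By (1),

$$\ell(\mathcal P_k)\le\ell(\mathcal T)+(2^{k+1}-1)E\le2^{k+1}\ell(\mathcal T).\qquad\square$$

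In terms of the tables of [1], if some $k$ frequent sets reach a given mean error, then the greedy ordering reaches it within $\lceil8k\ln^2(4k)\rceil$ steps.

## 4 A Matching Lower Bound for the Greedy Ordering

Our examples are easiest to describe through complements. A *system* consists of a finite set $V$ and two disjoint families of nonempty subsets of $V$, the *guards* $\mathcal G$ and the *terms* $\mathcal F$. A subset of $V$ is *legal* if it contains no guard. For $\mathcal H\subseteq\mathcal F$, let $N(\mathcal H)$ be the number of legal sets that contain no member of $\mathcal H$. The empty set is always counted, so $N(\mathcal H)\ge1$.

**Lemma 2.** *For every system there are a data set and a threshold with $|\mathcal P|\le(|\mathcal G|+1)2^{2|V|+1}$, and a frequent set $Y_C$ for each $C\in\mathcal G\cup\mathcal F$, with the following properties.*

(i) *If $\mathcal H\subseteq\mathcal F$ and $k\ge|\mathcal G|+|\mathcal H|$, then $\mathrm{opt}_k\le2N(\mathcal H)$.*

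(ii) *Each frequent set can be labelled by at most one term, with $Y_C$ labelled $C$ for $C\in\mathcal F$, so that any subcollection with label set $\mathcal H$ has loss at least $(N(\mathcal H)-N(\mathcal F))/2$.*

(iii) *A greedy ordering begins with the sets $Y_C$, $C\in\mathcal G$. After that, as long as some term decreases $N$, it chooses $Y_C$ for a term $C$ that decreases $N$ most.*

*Proof.* For a term $C$, let $Y_C=V\setminus C$. For a guard $C$, let $Y_C$ be $V\setminus C$ together with $|V|+1$ new items used nowhere else. Let $R$ consist of $V$ and all new items.

The data set has one row for each $Y_C$ and $n_0$ rows equal to $R$. The threshold $\sigma$ corresponds to $n_0+1$ rows. Then $\mathcal P$ consists exactly of the subsets of the sets $Y_C$, which gives the size bound. Take $n_0$ so large that $1-\sigma\le1/(4|\mathcal P|)$.

Let $u(\mathcal S)$ be the number of frequent sets with no superset in $\mathcal S$. Each of these has error in $[\sigma,1]$, and every other frequent set has error at most $1-\sigma$. Hence

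$$|\ell(\mathcal S)-u(\mathcal S)|\le1/4\qquad\text{and}\qquad\ell(\mathcal S)\ge u(\mathcal S)/2.$$

For $\mathcal S=\{Y_C:C\in\mathcal G\cup\mathcal H\}$, taking complements in $V$ shows that $u(\mathcal S)=N(\mathcal H)-N(\mathcal F)$. This proves (i).

For (ii), assign to each frequent set a superset $Y_C$, assigning each $Y_C$ to itself. Use $C$ as the label if it is a term. Replacing sets by their assigned supersets and adding the sets of all guards cannot increase $u$.

For (iii), a greedy step must minimize $u$, because $u$ is an integer within $1/4$ of $\ell$. If a proper subset of $Y_C$ decreases $u$, then $Y_C$ decreases it strictly more. Finally, an unchosen guard decreases $u$ by at least $2^{|V|+1}-1$, whereas a term decreases it by at most $2^{|V|}$. □

A *register* is a set of items partitioned into *parts*, in which every pair of items from the same part is a guard. A *state* of the register is a set with at most one item from each part. It is *full* if it meets every part.

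If the parts have sizes $z_1,\dots,z_w$, there are $\prod_j(z_j+1)$ states, and the fraction that are not full is at most $\sum_j1/(z_j+1)$. A legal set contains a given full state exactly when its intersection with the register equals that state. Registers thus provide many mutually exclusive terms with few guards.

Our construction has $\Theta(\log k)$ stages that share one good solution. In stage $i$, a typical legal set contains about $t_i$ terms of that solution. The greedy algorithm prefers other terms. It spends $\Theta(k/t_i)$ of them on each halving of the stage, and does so $\Theta(t_i\log k)$ times. The difficulty is that a term of the good solution gains from all stages at once. We stagger the stages so that these gains are bounded by a geometric series.

**Theorem 2.** *There is $\beta>0$ such that for every sufficiently large $k$ there are a data set and a threshold for which every greedy ordering satisfies*

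$$\ell(\mathcal P_s)>2^{\beta k^{1/18}}\,\mathrm{opt}_k\qquad\text{for all }s\le\beta k\ln^2k.$$

*Proof.* Let $h$ be a large integer, and put $q=2^h$, $K=q^{18}$ and $k=2K$. We show that $\ell(\mathcal P_s)>2^q\,\mathrm{opt}_k$ for $s\le h^2K/128$. Since $\mathrm{opt}_k$ is nonincreasing, other values of $k$ follow by rounding down to this form.

*Registers.* For $16h-5\le b\le17h$, a *$b$-register* has exactly $2^b$ states and eight parts, each of size $2^{\lfloor b/8\rfloor}-1$ or $2^{\lceil b/8\rceil}-1$. It has at most $8q^3$ items, and at most a fraction $16/q^2\le1/q$ of its states are not full. To *mark a fraction* $\varphi\in\{1/2,1-1/q\}$ means to declare $\varphi2^b$ of its full states to be terms.

*The system.* Take $q^2$ *main* $16h$-registers and mark a fraction $1-1/q$ of each. We call these terms *targets*. There are fewer than $K$ of them.

Put $t_i=2^iq$ and $b_i=17h-4-i$, so that $2^{b_i}=K/(16t_i)$. For $i=1,\dots,h$, *stage $i$* consists of the following new items:

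- $ht_{i-1}$ *slow* $(b_i-1)$-registers, each with a fraction $1/2$ marked;
- $t_{i-1}-q+1$ *fast* $b_i$-registers, each with a fraction $1-1/q$ marked;
- some padding items, whose number is fixed below.

We call the terms of the stages *decoys*. For each $i$, partition the main registers into $t_i$ groups of equal size, the *$i$-groups*. Besides the guards inside registers, the following sets are guards:

- every pair of items from different stages;
- every triple consisting of an item of stage $i$ and items of two different main registers in one $i$-group.

Let $\Omega_i$ be the family of legal sets that use no stage other than $i$ and meet at most one register in each $i$-group. A member of $\Omega_i$ is obtained by making independent choices in each $i$-group, in each register of stage $i$, and for each padding item of stage $i$. Every legal set that meets stage $i$ belongs to $\Omega_i$. A legal set that meets no stage belongs to $\Omega_h$, because the $h$-groups are single registers.

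There are at most $(h+2)q^2$ registers in total. So without padding, $|\Omega_i|\le2^a$ for $a=17h(h+2)q^2$. Each padding item doubles $|\Omega_i|$. We can therefore use $O(h^2q^2)$ padding items per stage to obtain

$$2^{a+b_i+ht_i+i}\le|\Omega_i|<2^{a+b_i+ht_i+i+1}. \tag{2}$$

For large $h$ we have $|V|\le q^6$. Guards have two or three items, so $|\mathcal G|\le K$. Apply Lemma 2 to this system.

*The optimum.* An $i$-group has $m=q^2/t_i$ registers with $Z=q^{16}$ states each. It allows $1+m(Z-1)\ge K/(2t_i)$ choices. Thus a given target occurs in a fraction at most $2t_i/K=2^{-b_i-3}$ of the choices for its group.

The number of choices with no target is $1+m(Z/q-1)$, which is at most a fraction $1/q$ of all choices. Hence at most a fraction $q^{-t_i}=2^{-ht_i}$ of $\Omega_i$ contains no target. The guards and targets together number at most $k$, and $b_i+i=b_1+1$. By Lemma 2(i) and (2),

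$$\mathrm{opt}_k\le2\sum_{i=1}^h2^{-ht_i}|\Omega_i|<h\,2^{a+b_1+3}. \tag{3}$$

*The greedy ordering.* We show by induction that, after the guards, all decoys are chosen before any target. Suppose that the only terms chosen so far are decoys and that some decoy remains. Call a register or a stage *finished* when all its decoys have been chosen. Let $W_i$ be the number of members of $\Omega_i$ that contain no chosen decoy.

Consider a register of stage $i$ with $v$ states that are not chosen decoys. Each of its remaining decoys decreases $N$ by exactly $W_i/v$. So within a stage, the greedy algorithm always works on an unfinished register with the smallest $v$. It therefore finishes one register before starting another in the same stage, and it takes the slow registers first.

Finishing a slow register divides $W_i$ by $2$, and finishing a fast register divides it by $2^h$. Define the *level* of stage $i$ as

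$$L_i=ht_i+i-\#\{\text{finished slow registers}\}-h\cdot\#\{\text{finished fast registers}\}.$$

By (2), $W_i<2^{a+b_i+L_i+1}$. The ratio $W_i/v$ stays constant while a register is being processed. So (2) also shows that an unfinished stage has a decoy that decreases $N$ by at least $2^{a+L_i}$.

While stage $i$ has an unfinished slow register, $ht_{i-1}+i<L_i\le ht_i+i$. These intervals are disjoint for different $i$. Once its slow registers are finished, $L_i\equiv i\pmod h$. Therefore no integer is the level of more than two stages. With $L=\max_iL_i$, this gives $\sum_i2^{L_i}<4\cdot2^L$.

An unfinished stage has $L_i>hq$, whereas a finished stage has $L_i=h(q-1)+i\le hq$. Thus the maximum level belongs to an unfinished stage, and some decoy decreases $N$ by at least $2^{a+L}$.

Within $\Omega_i$, the chosen decoys do not restrict the choices in the $i$-groups. Since the families $\Omega_i$ cover all legal sets, a target decreases $N$ by at most

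$$\sum_i2^{-b_i-3}W_i<2^{a-2}\sum_i2^{L_i}<2^{a+L}.$$

By Lemma 2(iii) the next choice is a decoy, which completes the induction.

*Length and loss.* The number of decoys in slow registers alone is

$$\sum_{i=1}^hht_{i-1}2^{b_i-2}=\frac{h^2K}{128}.$$

When all decoys have been chosen, $W_1\ge2^{a+b_1+h(q-1)+1}$. At least half of the sets counted by $W_1$ contain a target. By Lemma 2(ii), the loss at this point, and hence at every earlier point, is at least $2^{a+b_1+h(q-1)-1}$. This exceeds the bound in (3) by the factor $2^{h(q-1)-4}/h$, which is larger than $2^q$ for large $h$. □

## 5 A Lower Bound for All Orderings

With unlimited computation one can concatenate optimal collections of sizes $1,2,4,\dots$, omitting repetitions. The prefix of length $4k$ then has loss at most $\mathrm{opt}_k$ [8]. We show that for any smaller constant, the exponential factor of Theorem 1(b) cannot be made subexponential.

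We need a system whose terms have little effect until almost all of them are chosen. Guards forbidding all $r$-subsets of a set would serve this purpose, but they would be too numerous. The standard deletion method [12] gives a sparse substitute.

**Lemma 3.** *Fix $\varepsilon\in(0,1)$ and an integer $M\ge2$. For all large $r$ there is a hypergraph with $Mr$ vertices and $O(r)$ edges in which every set of $r$ vertices contains an edge and also contains an independent set of size at least $(1-\varepsilon)r$.*

*Proof.* Fix $w\ge2$ with $6M(1-\varepsilon/2)^w\le\varepsilon/2$. Make each $w$-set an edge independently with probability $3Mr/\binom rw$. The number of edges in a given $r$-set has mean $3Mr$. By the Chernoff bound, it lies outside $[1,6Mr]$ with probability at most $2e^{-Mr}$. There are at most $2^{Mr}$ such sets, so in some outcome all of them contain between $1$ and $6Mr$ edges. Averaging over $r$-sets bounds the total number of edges by $6Mr\binom{Mr}w/\binom rw=O(r)$.

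In a given $r$-set, keep each vertex independently with probability $1-\varepsilon/2$, and then delete one vertex from each surviving edge. The result is independent, and its expected size is at least

$$(1-\varepsilon/2)r-6Mr(1-\varepsilon/2)^w\ge(1-\varepsilon)r.\qquad\square$$

**Lemma 4.** *Fix $\varepsilon\in(0,1/4)$ and an integer $M$ with $M^\varepsilon\ge\varepsilon^{-2}$. For all large $r$ and all integers $z\ge3M$ there is a system with $Mr(3z+1)$ items, $O(rz^2)$ guards and $Mrz^3$ terms such that $\nu(\mathcal H)=N(\mathcal H)/(z+1)^{3Mr}$ satisfies:*

(i) *$1\le\nu(\mathcal H)\le M^{(1+\varepsilon)r}$ for all $\mathcal H\subseteq\mathcal F$;*

(ii) *$\nu(\mathcal F)\le M^{\varepsilon r}$;*

(iii) *$\nu(\mathcal H)\ge M^{(1-2\varepsilon)r}$ whenever $|\mathcal H|\le(1-2\varepsilon)|\mathcal F|$.*

*The implied constant depends only on $\varepsilon$ and $M$.*

*Proof.* Use the vertices of Lemma 3 as items and its edges as guards. Give each vertex $x$ its own register with three parts of size $z$. The terms are the sets $\{x\}\cup A$, where $A$ is a full state of the register of $x$.

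Let $\varphi_x$ be the fraction of states $A$ of that register with $\{x\}\cup A\notin\mathcal H$. Then

$$\nu(\mathcal H)=\sum_{I\text{ independent}}\ \prod_{x\in I}\varphi_x.$$

The empty set contributes $1$. Independent sets have size less than $r$, so there are at most $(eM)^r$ of them. Since $e\le M^\varepsilon$, this gives (i).

For $\mathcal H=\mathcal F$ we have $\varphi_x\le3/(z+1)\le1/M$. Thus $\nu(\mathcal F)\le(1+1/M)^{Mr}\le e^r$, which gives (ii).

In case (iii) the average of $\varphi_x$ is at least $2\varepsilon$. So the number $m$ of vertices with $\varphi_x\ge\varepsilon$ is at least $\varepsilon Mr\ge r$. Let $r'=\lceil(1-\varepsilon)r\rceil$. Every $r$-set of these vertices contains an independent $r'$-set. The number of independent $r'$-sets among them is therefore at least

$$\binom mr\Big/\binom{m-r'}{r-r'}=\binom m{r'}\Big/\binom r{r'}\ge(m/r)^{r'}\ge(\varepsilon M)^{r'}.$$

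Each contributes at least $\varepsilon^{r'}$. Hence $\nu(\mathcal H)\ge(\varepsilon^2M)^{r'}\ge M^{(1-\varepsilon)^2r}\ge M^{(1-2\varepsilon)r}$. □

We also use the lower bound for deterministic online bidding, in the following form.

**Lemma 5 ([8]).** *For every $c'<4$ there is an integer $H$ with the following property. If $H\in\mathcal B\subseteq\{1,\dots,H\}$, then some $j\in\{1,\dots,H\}$ satisfies*

$$\sum_{b\in\mathcal B,\ b\le j^+}b>c'j,\qquad\text{where }j^+=\min\{b\in\mathcal B:b\ge j\}.$$

**Theorem 3.** *For every $c\in[1,4)$ there are $\gamma>0$ and data sets and thresholds with $|\mathcal P|$ arbitrarily large such that every ordering of $\mathcal P$ satisfies*

$$\ell(\mathcal P_{\lfloor ck\rfloor})>2^{\gamma k}\,\mathrm{opt}_k\qquad\text{for some }k\ge\gamma\log_2|\mathcal P|.$$

*Proof.* Fix $c'\in(c,4)$ and take $H$ from Lemma 5. Choose $0<\varepsilon\le2^{-H}/6$ with $c(1+2\varepsilon)\le c'(1-2\varepsilon)$, and choose $M$ as in Lemma 4.

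*The system.* For a large constant $Q$, choose integers $z_1,\dots,z_H\ge3M$ with

$$jQ\le2^jz_j^3\le(1+\varepsilon)jQ.$$

Let $r$ be large, and put $r_j=2^jr$ and $U=MrQ$. Let *block $j$* be the system of Lemma 4 with parameters $r_j$ and $z_j$. It has between $jU$ and $(1+\varepsilon)jU$ terms. The blocks have $O(rQ^{2/3})$ guards in total, which is at most $\varepsilon U$ if $Q$ is large enough.

Apply Lemma 2 to the disjoint union of the blocks. Its count $N$ equals $N_0$ times the product of the values $\nu$ of the blocks, where $N_0=\prod_j(z_j+1)^{3Mr_j}$. Put $\rho=\sum_jr_j$, so that $3\varepsilon\rho\le r$.

*The optimum.* The guards and the terms of block $j$ together number at most $k_j=\lfloor(1+2\varepsilon)jU\rfloor$. By Lemma 2(i) and Lemma 4(i),(ii),

$$\mathrm{opt}_{k_j}\le2N_0M^{\rho-r_j+\varepsilon\rho}. \tag{4}$$

*An arbitrary ordering.* Say that a prefix *buys* a block if its labels include more than a fraction $1-2\varepsilon$ of the terms of that block. Every block is eventually bought, and no two are bought in the same step.

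Let $\mathcal B$ be the set of indices of blocks that are bought before every block of larger index. Then $H\in\mathcal B$, and the blocks in $\mathcal B$ are bought in increasing order. Take $j$ from Lemma 5. Among the blocks of index at least $j$, block $j^+$ is bought first. A prefix that buys it has bought every block $b\in\mathcal B$ with $b\le j^+$. The length of such a prefix therefore exceeds

$$(1-2\varepsilon)U\,c'j\ge ck_j.$$

So the prefix of length $\lfloor ck_j\rfloor$ buys no block of index at least $j$. Let $\mathcal H$ be its label set. Since $\sum_{l\ge j}r_l=\rho-r_j+2r$, Lemma 4(i),(iii) gives

$$N(\mathcal H)\ge N_0M^{\rho-r_j+2r-2\varepsilon\rho}.$$

By Lemma 4(ii), $N(\mathcal F)\le N_0M^{\varepsilon\rho}\le N(\mathcal H)/2$. Lemma 2(ii) now shows that the prefix has loss at least $N(\mathcal H)/4$. This exceeds the bound in (4) by a factor of at least

$$M^{2r-3\varepsilon\rho}/8\ge M^r/8.$$

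Finally, $k_j=\Theta(r)$, and $|V|=O(r)$ gives $\log|\mathcal P|=O(r)$. All these constants depend only on $c$. The theorem follows with $k=k_j$ and a sufficiently small $\gamma$. □

In particular, the ratio in Theorem 3 is at least $|\mathcal P|^{\gamma^2}$.

Many rows are necessary for such an example. Suppose that there are $n$ rows, and group the frequent sets by their closures. Any $k$ sets give exact estimates within at most $k$ groups, and every nonzero error is at least $1/n$. Listing the closed sets first, by decreasing group size, therefore gives loss at most $n\cdot\mathrm{opt}_k$ at every length $k$.

## 6 Conclusions

For the collection of all frequent sets, estimated by maximums of superset frequencies under mean absolute error, the greedy ordering needs $\Theta(k\log^2k)$ patterns in the worst case to match the best $k$. The best ordering needs at most $4k$. Below the constant $4$, every ordering can be exponentially worse than the optimum, and the greedy factor $2^{k+1}$ is optimal up to the constant in the exponent.

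Some questions remain. Can a different polynomial-time ordering match $\mathrm{opt}_k$ with $O(k\log k)$ patterns? Does a bound depending only on $k$ hold for the other convex losses of [1], such as squared error? For those losses the injection of Lemma 1 no longer preserves weight, so a different argument would be needed.

## References

1. Mielikäinen, T., Mannila, H.: The pattern ordering problem. In: PKDD 2003. Volume 2838 of Lecture Notes in Artificial Intelligence, Springer (2003) 327–338
2. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions I. Mathematical Programming **14** (1978) 265–294
3. Afrati, F., Gionis, A., Mannila, H.: Approximating a collection of frequent sets. In: KDD 2004, ACM (2004) 12–19
4. Bienkowski, M., Blikstad, J., Byrka, J., Costa, M., Disser, Y., Lutz, A.: Incremental submodular maximization: Better than greedy. arXiv:2606.28558 (2026)
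5. Bringmann, K., Cabello, S., Emmerich, M.T.M.: Maximum volume subset selection for anchored boxes. In: Symposium on Computational Geometry (2017)
6. Bhore, S., Chan, T.M., Manurangsi, P.: Approximation algorithms for geometric maximum coverage. arXiv:2607.29160 (2026)
7. Mettu, R.R., Plaxton, C.G.: The online median problem. SIAM Journal on Computing **32** (2003) 816–832
8. Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Incremental medians via online bidding. Algorithmica **50** (2008) 455–478. See also Theorems 2 and 4 of the extended abstract, arXiv:cs/0504103
9. Young, N.E.: An improved approximation algorithm for k-median. Preprint (2025)
10. Johnson, D.S.: Approximation algorithms for combinatorial problems. Journal of Computer and System Sciences **9** (1974) 256–278
11. Kleitman, D.J.: Families of non-disjoint subsets. Journal of Combinatorial Theory **1** (1966) 153–155
12. Alon, N., Spencer, J.H.: The Probabilistic Method. Fourth edn. Wiley (2016)
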